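# A randomized gradient method with complexity sublinear in the maximum norm condition number

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider strongly convex functions that have condition number $\kappa$ with respect to the maximum norm and a Lipschitz continuous Hessian. Steepest descent halves the error in the function value with $\mathcal O(\kappa)$ gradients. We show that the exponent $1$ is not optimal. Given the problem constants and a bound on the error, a randomized method halves this bound with probability at least $1/2$, using
$$\widetilde{\mathcal O}\big(\kappa^{399/400}+\kappa^{1/2}\log(2+\bar\rho)\big)$$
function and gradient evaluations in every dimension. Here $\bar\rho$ is the scaled Lipschitz constant of the Hessian, and only evaluations are counted, in exact real arithmetic. In contrast, zero-respecting methods need $\Omega(\kappa/\log^6\kappa)$ gradients, even when $\bar\rho\le\kappa^3$. These include nonlinear conjugate gradient methods with diagonal preconditioning and arbitrary line searches and restarts.

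**Keywords** Unconstrained optimization · maximum norm · complexity · randomized smoothing · conjugate gradients

*AMS Subject Classification: 90C25; 90C60; 68W20.*

## 1 Introduction

We study the unconstrained problem
$$\min\ f(x)\quad\text{s.t. } x\in\mathbb R^n,$$
where both the smoothness and the strong convexity of $f$ are measured in the maximum norm. We write $g(x)$ for the gradient, $G(x)$ for the Hessian, $\widehat x$ for the minimizer, and $\widehat f:=f(\widehat x)$. The Euclidean norm is denoted by $|\cdot|$, and $\|s\|_A:=\sqrt{s^TAs}$.

### 1.1 Related work

#### *1.1.1 Standard convergence theory and complexity*

Our assumptions are as follows.

(A1) $f$ is twice continuously differentiable, and for some $0<\mu\le L$,
$$\mu\|s\|_\infty^2\le s^TG(x)s\le L\|s\|_\infty^2\quad\text{for all }x,s.$$

(A2) In the spectral norm, $\|G(x)-G(x')\|\le\rho|x-x'|$ for all $x,x'$.

For a bound $\Delta\ge f(x^0)-\widehat f$ on the initial error, put
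$$\kappa:=L/\mu,\qquad \bar\rho:=\rho\,\Delta^{1/2}\mu^{-3/2}.$$
The symbol $\widetilde{\mathcal O}$ hides absolute constants and fixed powers of $\log(2\kappa)$.

The **steepest descent** step $-L^{-1}\|g\|_1\operatorname{sign}g$ lowers $f$ by at least $\|g\|_1^2/(2L)$. Since $\|g\|_1^2\ge2\mu(f-\widehat f)$, it takes $\mathcal O(\kappa)$ such steps to halve the error. Balles et al. [2] discuss the role of this geometry for sign-based methods.

#### *1.1.2 Conjugate gradient and accelerated methods*

Neumaier, Kimiaei & Azmi [17] formulate the convergence theory of line search methods for an arbitrary norm. To improve on steepest descent by conjugate gradient (CG) directions, however, they pass to an ellipsoidal norm. This raises the question of whether steepest descent can be improved when the norm is far from ellipsoidal. The maximum norm is the basic test case.

For ellipsoidal norms, $\mathcal O(\sqrt\kappa)$ gradients suffice to halve the error (Nesterov [16]). Karimi & Vavasis [12] combine accelerated rates with CG steps, and Das Gupta et al. [4] study the worst case of the classical CG formulas.

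Under (A1), the dimension can be as large as $\kappa$, and the Euclidean condition number is bounded by $n\kappa$. Euclidean acceleration thus gives the bound $\mathcal O(\sqrt{n\kappa})$, and cutting plane methods give $\widetilde{\mathcal O}(n)$. For $n$ of order $\kappa$, neither improves on steepest descent.

The obstacle to using another fixed prox function is that a function with strong convexity constant $1$ in the maximum norm varies by $\Omega(n)$ on the unit cube (d'Aspremont et al. [1]). Diakonikolas & Guzmán [6] accelerate in general norms when the strongly convex part of the objective is explicitly known. In our problem it is not.

#### *1.1.3 Lower bounds*

Without strong convexity, Guzmán & Nemirovski [9] proved that the unaccelerated rate is optimal on high-dimensional cubes, up to a logarithm. Diakonikolas & Guzmán [5] obtained such bounds for randomized methods. These results do not settle the strongly convex case. We know of no earlier dimension-free bound $\kappa^{1-c}$, $c>0$, under (A1), even with a logarithmic dependence on $\bar\rho$.

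#### *1.1.4 Techniques*

We use several known tools:

- Gaussian smoothing [7] and accelerated stochastic approximation [14];
- recursive gradient estimates [18];
- randomized Nyström preconditioning [8, 10];
- the perceptron argument [19] and a determinant argument in the style of Khachiyan [13].

Minimizing a regularizer over accumulated cuts comes from bundle-level methods [15]. The stability of Hessians under Gaussian smoothing was used for parallel optimization by Jambulapati et al. [11].

### 1.2 An overview of our method

Our method is called `RSC` (randomized smoothing and cuts) and is specified in Algorithm 2.

#### *1.2.1 A regularizer taken from the objective function*

A simple routine either makes fast progress or separates a given guess from $\widehat x$ by a hyperplane with a margin. The task is thus to locate $\widehat x$ with far fewer than $\kappa$ such cuts.

For this we smooth the Moreau envelope of $f$ and magnify a small neighborhood of a suitable base point. This gives a convex function that is small at $\widehat x$. We repeatedly minimize it subject to the cuts found so far.

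#### *1.2.2 The role of randomization*

After Gaussian smoothing, the Hessian is Lipschitz continuous in the *Frobenius* norm. It can therefore change appreciably in only a few directions. By (A1), the Hessian at the base point also has few directions of small curvature, and these can be computed in advance.

It follows that most moves into new directions use up part of the small range of the regularizer. Moves within directions already seen need few cuts, once a suitable preconditioner is used.

#### *1.2.3 Complexity bounds*

Our main result, Theorem 7, states that under (A1) and (A2), with $\mu,L,\rho,\Delta$ known,
$$\widetilde{\mathcal O}\big(\kappa^{399/400}+\kappa^{1/2}\log(2+\bar\rho)\big) \tag{1}$$
evaluations suffice to halve $\Delta$ with probability at least $1/2$. Assumption (A2) is needed only to approximate Hessian-vector products by gradient differences. The first term in (1) dominates even for $\bar\rho=\exp(\kappa^{0.49})$.

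For comparison, Theorem 8 shows that zero-respecting methods, defined in Section 4, cannot attain any exponent below $1$.

## 2 Basic constructions

### 2.1 Normalization

A **cycle** receives a point with error at most $\Delta$ and returns the best point that it has evaluated. It **succeeds** if that point has error at most $\Delta/2$.

By scaling $x$ and $f$, we may assume that $\mu=1$, $L=\kappa$, and $\Delta=1/2$. The Hessian then has Lipschitz constant $\sqrt2\bar\rho$. After increasing $\kappa$ by at most an absolute factor, we may also assume that
$$\kappa=M^{400},$$
where $M$ is an integer exceeding a sufficiently large absolute constant.

Apply (A1) to coordinate vectors and to a random sign vector, and note that $(G^{-1})_{ii}=\max_s s_i^2/s^TGs$. This gives, at every point,
$$n\le\operatorname{tr}G\le\kappa,\qquad \operatorname{tr}G^{-1}\le n,\qquad n^{-1}I\preceq G\preceq\kappa I. \tag{2}$$

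A cycle begins with $\kappa/M$ steepest descent steps. One of them starts at a point with $\|g\|_1^2\le M$. Moving the origin to that point, we have
$$f(0)\le\widehat f+\tfrac12,\qquad \widehat x\in C_0:=[-1,1]^n,\qquad \|g(0)\|_1\le M. \tag{3}$$

### 2.2 Cuts with a margin

**Algorithm 1** `CUT`

*Input:* a guess $v\in\mathbb R^n$. *State:* a point $x$, initially $0$, kept between calls. *Parameter:* $\tau=M^2/(4\kappa)$.

1. Evaluate $f(y)$ and $g=g(y)$ at $y=(x+\tau v)/(1+\tau)$. If $g=0$, end the cycle.
2. If $g^T(v-y)+\frac14\ge\|g\|_1/M$, return $a=g/\|g\|_1$.
3. Otherwise put $x=y-(\tau/M)\operatorname{sign}g$ and go to step 1.

**Theorem 1** *Step 3 is executed at most $16\kappa/M^2$ times in a cycle. Until `CUT` evaluates a point with $f(y)\le\widehat f+\frac14$, each returned vector satisfies*
$$\|a\|_1=1,\qquad a^T(v-\widehat x)\ge1/M. \tag{4}$$

*Proof* Since $y-x=\tau(v-y)$, convexity gives $f(y)\le f(x)+\tau(\|g\|_1/M-\frac14)$ whenever step 3 is reached. By (A1), the function value at the new state is at most
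$$f(x)-\frac\tau4+\frac{\kappa\tau^2}{2M^2}=f(x)-\frac{M^2}{32\kappa}.$$
The first claim now follows from (3). For the second, add $g^T(y-\widehat x)\ge f(y)-\widehat f>\frac14$ to the inequality in step 2. □

### 2.3 The smoothed envelope

For differentiable $\phi$, write $D_\phi(x,y):=\phi(x)-\phi(y)-\nabla\phi(y)^T(x-y)$. The letter $\xi$ always denotes a standard Gaussian vector. Define
$$F(y):=\min_x\Big(f(x)+\tfrac12|x-y|^2\Big),\qquad \bar F(y):=\mathbb E\,F(y+\sigma\xi),\qquad\sigma:=\kappa^{-1/2}.$$
If $x(y)$ is the minimizer in the definition of $F$, then
$$\nabla F(y)=y-x(y),\qquad \nabla^2F(y)=G(I+G)^{-1}\quad\text{with } G=G(x(y)). \tag{5}$$
Hence $F$ and $\bar F$ are convex, with Hessians between $0$ and $I$.

**Theorem 2** *(i) We have $\bar F\ge\widehat f$, $\bar F(\widehat x)\le\widehat f+\frac12$, and $\bar F(0)\le\widehat f+1$.*

*(ii) In the Frobenius norm, $\|\nabla^2\bar F(y)-\nabla^2\bar F(y')\|_F\le\sqrt\kappa\,|y-y'|$.*

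*(iii) Let $w\in\mathbb R^n$ have mean zero and be an $\alpha$-Lipschitz function of a standard Gaussian vector of any dimension. Then, for every $x'$,*
$$\mathbb E\sup_x\big(w^T(x-x')-D_f(x,x')\big)\le2\alpha^2n.$$

*Proof* (i) This follows from $\widehat f\le F\le f$ and $F\le\bar F\le F+\sigma^2n/2$.

(ii) Put $u=\nabla F(y+\sigma\xi)-\nabla F(y'+\sigma\xi)$, so that $|u|\le|y-y'|$. Integration by parts shows that the difference of the Hessians is $\sigma^{-1}\mathbb E\,u\xi^T$. The $\xi_j$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\mathbb E\,u\xi^T\|_F^2\le\mathbb E|u|^2$.

(iii) The supremum equals $\chi(w):=D_{f^*}(g(x')+w,g(x'))$, where $f^*$ is the convex conjugate of $f$. The function $\chi$ is convex, $\chi(0)=0$, and its Laplacian is at most $n$ by (2).

The Maurey–Pisier inequality [20, Theorem 2.2] states that
$$\mathbb E\chi(w(\xi)-\mathbb Ew)\le\mathbb E\chi\big(\tfrac\pi2w'(\xi)\xi'\big)$$
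for convex $\chi$ and Lipschitz $w$, where $\xi'$ is an independent copy of $\xi$. Given $\xi$, the vector $w'(\xi)\xi'$ is Gaussian with covariance at most $\alpha^2I$. By Jensen's inequality, raising this covariance to $\alpha^2I$ cannot decrease the expectation. The heat equation then gives the bound $\frac12(\frac\pi2\alpha)^2n\le2\alpha^2n$. □

An **envelope call** computes $\nabla F(y)$ with Euclidean error at most $\eta:=\kappa^{-20}$. The problem defining $x(y)$ has Euclidean condition number at most $1+\kappa$. Nesterov's method [16] therefore performs an envelope call with $\widetilde{\mathcal O}(M^{200})$ gradients whenever $|y|\le\kappa^{\mathcal O(1)}$.

## 3 `RSC`, a randomized cutting method

Subsections 3.1–3.3 provide a base point, a subspace, and a preconditioner. These are combined in Subsection 3.4 and analyzed in Subsections 3.5 and 3.6. Throughout,
$$\gamma:=M^{-7},\qquad\lambda:=M^{-11}.$$

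### 3.1 A base point

We first need a point whose tangent plane to $\bar F$ is not too low at $\widehat x$. We find it by accelerated stochastic dual averaging. The prox function contains a magnified copy of $f$, which absorbs the sampling noise by Theorem 2(iii).

**Theorem 3** *With $\widetilde{\mathcal O}(M^{399})$ gradients and $2M^{199}$ envelope calls, one can compute $b\in C_0$ such that, with probability at least $0.9$,*
$$D_{\bar F}(\widehat x,b)\le71M^{52}. \tag{6}$$

*Proof* Put $t=M^{-52}$, $\vartheta=M^{-302}$, $J=2M^{148}$, $B=M^{51}$, and
$$\phi(v):=\bar F(tv),\qquad\psi(v):=\frac{|v|^2}{2\kappa}+\frac{D_f(\vartheta v,0)}{\vartheta M}.$$
By convexity and (3), $D_f(\vartheta\widehat x,0)\le\vartheta D_f(\widehat x,0)\le\vartheta M$. Hence $\psi(\widehat x)\le\frac32$. Also $\psi\ge\psi(0)=0$.

Let $T_k=k(k+1)/2$ and $x_0=z_0=0$. For $k=1,\dots,J$, define
$$y_k=\frac{T_{k-1}x_{k-1}+kz_{k-1}}{T_k},\qquad z_k=\mathop{\rm argmin}_{v\in C_0}\Big(\sum_{i\le k}i\,h_i^Tv+J^2\psi(v)\Big),\qquad x_k=\frac{T_{k-1}x_{k-1}+kz_k}{T_k}.$$
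Here $h_k$ is the computed mean of $B$ fresh samples of $t\nabla F(ty_k+\sigma\xi)$. The output is $b=ty_k$, where $k$ is drawn with probability $k/T_J$.

The problem defining $z_k$ has Euclidean condition number at most $1+\kappa^2\vartheta/M=1+M^{497}$. The projected version of Nesterov's method thus finds points of $C_0$ within $\eta$ of all the $z_k$ with $\widetilde{\mathcal O}(JM^{249})$ gradients in total.

In the analysis, $x_k,y_k,z_k$ denote the exact points determined by the computed $h_i$. The computed points are within $\eta$ of them. Therefore
$$|h_k-\nabla\phi(y_k)-\zeta_k|\le2\eta,$$
where, given the past, the sampling error $\zeta_k$ has mean zero and is a $(t\sigma/\sqrt B)$-Lipschitz function of the Gaussian samples.

Since $\phi$ is convex with Hessian at most $t^2I$,
$$T_k\phi(x_k)\le T_{k-1}\phi(x_{k-1})+k\big(\phi(\widehat x)-D_\phi(\widehat x,y_k)+\nabla\phi(y_k)^T(z_k-\widehat x)\big)+t^2|z_k-z_{k-1}|^2.$$
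Optimality of the $z_k$ gives, by induction,
$$\sum_kk\,h_k^T(z_k-\widehat x)\le J^2\psi(\widehat x)-J^2\sum_kD_\psi(z_k,z_{k-1}).$$
We have $\phi(\widehat x)-\phi(x_J)\le1$ by Theorem 2(i), and $t^2\le J^2/(2\kappa)$. Summation therefore yields
$$\sum_kkD_\phi(\widehat x,y_k)\le(1+4\eta\sqrt\kappa)T_J+\tfrac32J^2-\sum_kk\zeta_k^T(z_{k-1}-\widehat x)+\sum_k\nu_k,$$
where
$$\nu_k:=-k\zeta_k^T(z_k-z_{k-1})-\frac{J^2}{\vartheta M}D_f(\vartheta z_k,\vartheta z_{k-1}).$$
The first sum on the right has mean zero. Theorem 2(iii), applied with $w=-kM\zeta_k/J^2$ and $x'=\vartheta z_{k-1}$, gives
$$\mathbb E\nu_k\le\frac{2k^2Mt^2\sigma^2n}{\vartheta J^2B}\le\frac{2Mt^2}{\vartheta B}=J.$$
Since $T_J\ge J^2/2$, the quantity $D:=D_\phi(\widehat x,y_k)$ at the drawn index has mean at most $7$. So $D\le70$ with probability at least $0.9$.

Let $l$ be the affine function tangent to $\bar F$ at $ty_k$. Then $l(t\widehat x)\ge\widehat f-D$ and $l(0)\le\widehat f+1$. Extrapolation gives
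$$l(\widehat x)\ge\widehat f-D-(t^{-1}-1)(D+1).$$
Hence $D_{\bar F}(\widehat x,ty_k)\le(D+1)/t-\frac12$. The term $\frac12$ covers the error in the computed point. □

### 3.2 Directions of small curvature

**Theorem 4** *Let $A:=\nabla^2\bar F(b)+\lambda I$. With $\widetilde{\mathcal O}(M^{399}+\sqrt\kappa\log(2+\bar\rho))$ gradients, one can compute a subspace $U_0$ of dimension $\widetilde{\mathcal O}(\gamma\kappa)$ such that, with probability at least $0.9$,*
$$d^TA^{-1}d\le|d|^2/\gamma\quad\text{for all }d\perp U_0. \tag{7}$$

*Proof* **Reduction to a few Hessians.** Draw $r=\lceil16\log(100n)\rceil$ points $y_i=b+\sigma\xi_i$, and put
$$G_i=G(x(y_i)),\qquad Z_i=A^{-1/2}(\nabla^2F(y_i)+\lambda I)A^{-1/2}.$$
Let $\Pi_i$ be the spectral projector of $Z_i$ for the interval $[0,2]$. Since $\mathbb EZ_i=I$ and $I-\Pi_i\preceq Z_i/2$, we have $\mathbb E\Pi_i\succeq I/2$.

For independent projectors with this property, the matrix Chernoff inequality [21, Theorem 1.1] gives $\sum\Pi_i\succeq\frac r4I$, except with probability $ne^{-r/16}\le0.01$. Moreover, $Z_i^{-1}\succeq\Pi_i/2$. Using (5), we obtain
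$$A^{-1}\preceq\frac8r\sum_i(\nabla^2F(y_i)+\lambda I)^{-1}\preceq\frac8r\sum_i\big(I+(G_i+\lambda I)^{-1}\big).$$
It thus suffices to find, for each $G=G_i$, a subspace on whose orthogonal complement $R:=(G+\lambda I)^{-1}$ satisfies $d^TRd\le|d|^2/(16\gamma)$. We then take $U_0$ to be the sum of these subspaces.

**Two sketches.** Let $X\succ0$ have trace at most $\kappa$. Let $\Omega$ be obtained by orthonormalizing $2k$ Gaussian columns, where $k\ge2$. If $2k\ge n$, take $\Omega=I$. Put
$$X_\Omega:=X\Omega(\Omega^TX\Omega)^{-1}\Omega^TX=X^{1/2}\Pi X^{1/2}\preceq X,$$
where $\Pi$ projects onto the range of $X^{1/2}\Omega$. By [10, Theorem 10.6], if $s_1\ge s_2\ge\dots$ are the singular values of $X^{1/2}$, then
$$\mathbb E\|(I-\Pi)X^{1/2}\|\le\Big(1+\sqrt{\tfrac k{k-1}}\Big)s_{k+1}+\frac{e\sqrt{2k}}k\Big(\sum_{j>k}s_j^2\Big)^{1/2}\le7\sqrt{\kappa/k}.$$
Hence $\|X-X_\Omega\|=\mathcal O(r^2\kappa/k)$, except with probability $1/(100r)$. By (2), this applies both to $G$ and to $R$.

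First, $\widetilde{\mathcal O}(\kappa/M)$ products with $G$ give $\|G-G_\Omega\|\le M$. The matrix $P=G_\Omega+MI$ then satisfies
$$(\lambda/M)P\preceq G+\lambda I\preceq2P.$$
The Chebyshev iteration preconditioned by $P$ therefore applies $R$ to a unit vector with error at most $\eta$, using $\mathcal O(M^6\log\kappa)$ products with $G$.

Next, take a fresh $\Omega'$ with $\widetilde{\mathcal O}(\gamma\kappa)$ columns, enough for $\|R-R_{\Omega'}\|\le1/(20\gamma)$. Computing $R\Omega'$ takes $\widetilde{\mathcal O}(\gamma\kappa M^6)=\widetilde{\mathcal O}(M^{399})$ products. If $d$ is orthogonal to the range of $R\Omega'$, then $R_{\Omega'}d=0$, so $d^TRd\le|d|^2/(20\gamma)$.

**Finite differences.** Put $\eta'=e^{-M^7}/(1+\bar\rho)$. We compute $x(y_i)$ to accuracy $\eta'$ with $\mathcal O(\sqrt\kappa(M^7+\log(2+\bar\rho)))$ gradients. By (A2), a gradient difference with step length $\eta'$ at the computed point gives $Gv$ with error $\mathcal O(e^{-M^7})|v|$.

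By (2), forming $P$ and performing one Chebyshev step each amplify errors by at most $\kappa^{\mathcal O(1)}$. The total amplification is $\exp\mathcal O(M^6\log^2\kappa)$, so the columns of $R\Omega'$ are still obtained with error $\mathcal O(\eta)$.

The singular values of $R\Omega'$ are at least $1/(1+\kappa)$. A unit vector orthogonal to the computed range is therefore within $\mathcal O(\kappa^{-18})$ of one orthogonal to the exact range. Since $\|R\|\le1/\lambda$, the bound $1/(16\gamma)$ follows. □

### 3.3 A preconditioner for the cuts

For a subspace $U$ and an index set $S$, let $P_U^\perp$ be the orthogonal projector onto $U^\perp$, and let $P_S$ be the projector onto the coordinates in $S$. Define
$$Q(U,S):=\lambda I+\gamma P_U^\perp+\gamma P_S.$$
To **complete** $S$ means to add, one at a time, indices $i$ with $(Q^{-1})_{ii}>3/\gamma$, until none remains. Indices already in $S$ have $(Q^{-1})_{ii}\le1/\gamma$, so this process ends. Afterwards,
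$$a^TQ^{-1}a\le3\|a\|_1^2/\gamma\quad\text{for all }a. \tag{8}$$

**Theorem 5** *Starting with $U=\{0\}$ and $S=\emptyset$, alternately enlarge $U$ and complete $S$. Then $|S|\le\dim U\cdot\log_2(1+\gamma/\lambda)$ at all times.*

*Proof* The ratio $\det Q/\det((\lambda+\gamma)I+\gamma P_S)$ starts at $1$ and never exceeds $1$. Since $Q\succeq\lambda I$, adding a dimension to $U$ divides it by at most $1+\gamma/\lambda$. Adding an index to $S$ multiplies the numerator by more than $4$ and the denominator by at most $2$. □

### 3.4 The `RSC` algorithm

Put
$$\theta=M^{-337},\quad K=M^{148},\quad m=M^{251},\quad q=200\lambda^{-3},\quad p=\lceil50\lambda^{-1}\log\kappa\rceil.$$
Our regularizer is
$$N(v):=\theta^{-2}D_{\bar F}\big(b+\theta(v-b),\,b\big).$$
It is convex, $N(b)=0$, and $\nabla N(b)=0$. Its Hessian $H(v)=\nabla^2\bar F(b+\theta(v-b))$ lies between $0$ and $I$. Convexity, (6), and Theorem 2(ii) give
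$$N(\widehat x)\le71M^{52}/\theta=71\lambda\kappa,\qquad\|H(v)-H(v')\|_F\le\theta\sqrt\kappa\,|v-v'|. \tag{9}$$

To estimate $\nabla N(w')-\nabla N(w)$ we use the mean $Y(w',w)$ of $q$ fresh samples of
$$\theta^{-1}\Big(\nabla F(b+\theta(w'-b)+\sigma\xi)-\nabla F(b+\theta(w-b)+\sigma\xi)\Big).$$
With exact envelope calls, this estimate is unbiased and has variance at most $|w'-w|^2/q$. It also has the form $X(w'-w)$ with $0\preceq X\preceq I$.

**Algorithm 2** `RSC`**, one cycle**

*Purpose:* halve a known bound on $f-\widehat f$.

1. Normalize as in Subsection 2.1. Compute $b$ and $U_0$ by Theorems 3 and 4. Put $z_0=b$, $h=0$, and $S_{-1}=\emptyset$.
2. For $k=0,\dots,K-1$, perform the following **phase**.
   - (a) Complete $S_{k-1}$ with respect to $U_k$, obtaining $S_k$. Put $Q_k=Q(U_k,S_k)$.
   - (b) Put $v_0=z_k$. For $i=0,\dots,m-1$, compute $a_i=\texttt{CUT}(v_i)$ and $v_{i+1}=v_i-\frac\gamma{3M}Q_k^{-1}a_i$.
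   - (c) Put $C_{k+1}=\{v\in C_k\mid a_i^T(v_i-v)\ge1/M\text{ for all }i<m\}$. If this set is empty, go to step 3.
   - (d) Put $r_{k+1}(v)=\frac\lambda2|v-b|^2+\frac\gamma2|P_{S_k}(v-b)|^2$ and $w_0=z_k$. For $j=0,\dots,p-1$, compute
   $$w_{j+1}=\operatorname{proj}_{C_{k+1}}\big(w_j-\tfrac12(h+\nabla r_{k+1}(w_j))\big),\qquad h\leftarrow h+Y(w_{j+1},w_j).$$
   - (e) Put $z_{k+1}=w_p$, $s_k=z_{k+1}-z_k$, and $U_{k+1}=U_k+\mathbb Rs_k$.
3. Return the best point evaluated.

Here proj is the Euclidean projection. The vector $h$, which estimates $\nabla N$ at the current point, is never reset.

### 3.5 The movement of the guesses

We condition on $b$ and $U_0$ satisfying (6) and (7). Since $\dim U_k=\widetilde{\mathcal O}(\gamma\kappa)$, Theorem 5 gives
$$4\gamma|S_k|\le\lambda\kappa. \tag{10}$$

Let $e_k$ be the sum of the sampling errors of all estimates $Y$ used before phase $k$. These errors are defined with exact envelope calls at the actual points $w_j$, so $(e_k)$ is a martingale. With $r_0(v)=\frac\lambda2|v-b|^2$, define
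$$\Phi_k(v):=N(v)+r_k(v)+e_k^T(v-\widehat x).$$

For the analysis only, we stop the process as soon as `CUT` evaluates a point with $f\le\widehat f+\frac14$. If this happens in phase $k$, all later $z_l,e_l,r_l,C_l,S_l$ keep their values with index $k$. This preserves the martingale property. By Theorem 1, it also ensures that $\widehat x\in C_k$ for all $k$.

**Theorem 6** *Put $\Gamma:=75\lambda\kappa$. For every fixed partition $0=k_0<k_1<\dots<k_\ell=K$,*
$$\sum_i\mathbb E\,D_{\Phi_{k_i}}(z_{k_{i+1}},z_{k_i})\le4\Gamma,\qquad\sum_i\mathbb E|z_{k_{i+1}}-z_{k_i}|^2\le600\kappa. \tag{11}$$

*Proof* Call a term *negligible* if it is $\mathcal O(\kappa^{-15})$. The errors of the envelope calls change $h$ by at most $2Kp\eta/\theta=\mathcal O(\kappa^{-18})$ in total.

**Approximate optimality.** In step (d), the matrix $X+\nabla^2r_{k+1}$ lies between $\lambda I$ and $2I$. Projections are nonexpansive, so
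$$|w_{j+2}-w_{j+1}|\le(1-\lambda/2)|w_{j+1}-w_j|+\eta/\theta. \tag{12}$$
By the choice of $p$, the last step has length $\mathcal O(\kappa^{-18})$. The optimality condition for the last projection now gives, up to negligible terms,
$$z_k=\operatorname{proj}_{C_k}\big(z_k-\tfrac12\nabla\Phi_k(z_k)\big),\qquad\Phi_k(v)\ge\Phi_k(z_k)+D_{\Phi_k}(v,z_k)\quad(v\in C_k). \tag{13}$$
For $k=0$ this holds exactly, and $\Phi_0(z_0)=0$. By (9) and (10), we also have $\Phi_k(\widehat x)\le74\lambda\kappa$.

**Telescoping.** Let $k<l$. Since $r_l\ge r_k$ and $z_l\in C_k$, (13) gives, up to a negligible term,
$$\Phi_l(z_l)\ge\Phi_k(z_k)+D_{\Phi_k}(z_l,z_k)+(e_l-e_k)^T(z_l-z_k)+(e_l-e_k)^T(z_k-\widehat x).$$
The last term has mean zero. Since $D_{\Phi_k}(z_l,z_k)\ge\frac\lambda2|z_l-z_k|^2$, the term before it is at least
$$-\tfrac12D_{\Phi_k}(z_l,z_k)-|e_l-e_k|^2/\lambda.$$
Put $V:=\mathbb E|e_K|^2$. We sum over the partition, use the orthogonality of martingale increments, and apply (13) with $k=K$ and $v=\widehat x$. This gives
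$$\sum_i\mathbb E\,D_{\Phi_{k_i}}(z_{k_{i+1}},z_{k_i})\le2\Gamma+2V/\lambda. \tag{14}$$

**The variance.** Compare the definition of $w_1$ in phase $k$ with the fixed point relation (13) for $z_{k+1}$. Up to a negligible term,
$$|w_1-z_{k+1}|\le|s_k|+\tfrac12|e_{k+1}-e_k|,$$
and hence $|w_1-w_0|\le2|s_k|+\frac12|e_{k+1}-e_k|$. By (12) and the variance bound for $Y$,
$$V\le\frac2{q\lambda}\Big(8\sum_k\mathbb E|s_k|^2+\frac V2\Big)+1,$$
where the term $1$ covers all computational errors.

For the finest partition, (14) gives $\sum_k\mathbb E|s_k|^2\le4\Gamma/\lambda+4V/\lambda^2$. Inserting this and the value of $q$, we get $V\le(\lambda\Gamma+V)/3$. Thus $V\le\lambda\Gamma$, and (14) implies (11). □

### 3.6 Complexity of `RSC`

**Theorem 7** *Suppose that (A1) and (A2) hold, and that $\mu,L,\rho$ and a bound $\Delta\ge f(x^0)-\widehat f$ are known. In exact real arithmetic, the following hold.*

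*(i) A cycle of `RSC` succeeds with probability at least $1/2$ within*
$$\mathcal N=\widetilde{\mathcal O}\big(\kappa^{399/400}+\kappa^{1/2}\log(2+\bar\rho)\big)$$
*function and gradient evaluations.*

*(ii) Let $0<\varepsilon,\delta\le\frac12$ and $\ell=\lceil\log_2\varepsilon^{-1}\rceil$. With probability at least $1-\delta$, a point with $f(x)-\widehat f\le\varepsilon\Delta$ is found within $\mathcal N\ell\lceil\log_2(\ell/\delta)\rceil$ evaluations.*

*Proof* (i) We keep the conventions of Subsection 3.5.

**Each phase forces a long step.** Suppose that the process is never stopped. The point $z_{k+1}$ satisfies all cuts of phase $k$. By (8),
$$\|v_{i+1}-z_{k+1}\|_{Q_k}^2\le\|v_i-z_{k+1}\|_{Q_k}^2-\frac{2\gamma}{3M^2}+\frac\gamma{3M^2}.$$
Summing over $i$ gives
$$\|s_k\|_{Q_k}^2\ge\frac{m\gamma}{3M^2}\quad\text{for all }k<K. \tag{15}$$
We show that (15) is unlikely.

**Comparison with the regularizer.** Define
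$$\bar H_k:=2\int_0^1(1-t)H(z_k+ts_k)\,dt,\qquad A_k:=\bar H_k+\lambda I,\qquad\beta_k^2:=\|s_k\|_{A_k}^2+\gamma|P_{S_k}s_k|^2.$$
Since $\|s_k\|_\infty\le2$, we have $\beta_k^2\le2D_{\Phi_k}(z_{k+1},z_k)+4\gamma|S_k\setminus S_{k-1}|$. By (10) and (11),
$$\mathbb E\sum_k\beta_k^2=\mathcal O(\lambda\kappa). \tag{16}$$

The number $\beta_k$ controls all of $\|s_k\|_{Q_k}$ except the contribution of $P_{U_k}^\perp s_k$. Let $d_k$ be the unit vector in this direction, with $d_k=0$ if $s_k\in U_k$. By step (e), the nonzero $d_k$ are *orthonormal* and orthogonal to $U_0$.

Recall that $A=H(b)+\lambda I$, and put $u_k=A^{-1}d_k$. By (7) and $A\succeq\lambda I$, the restriction of $A^{-1}$ to $U_0^\perp$ has norm at most $(\lambda\gamma)^{-1/2}$. Hence, for every matrix $X$,
$$u_k^TAu_k\le\frac1\gamma,\qquad|u_k|^2\le\frac1{\lambda\gamma},\qquad\sum_k|Xu_k|^2\le\frac{\|X\|_F^2}{\lambda\gamma}. \tag{17}$$

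Let $E_k=H(b)-\bar H_k$ and $\omega_k=\sqrt{\gamma/\lambda}\,|E_ku_k|$. Then $d_k=A_ku_k+E_ku_k$, and (17) gives $\|u_k\|_{A_k}^2\le(1+\omega_k)/\gamma$. It follows that
$$\sqrt\gamma\,|P_{U_k}^\perp s_k|=\sqrt\gamma\,d_k^Ts_k\le\big(\sqrt{1+\omega_k}+\omega_k\big)\|s_k\|_{A_k}.$$
Therefore
$$\|s_k\|_{Q_k}\le2(1+\omega_k)\beta_k. \tag{18}$$

**The Hessian changes in few directions.** Consider the dyadic intervals $[i2^j,(i+1)2^j]\subseteq[0,K]$. Each $[0,k]$ is a union of $\mathcal O(\log K)$ of them with disjoint interiors. Since $z_0=b$, the matrix $E_k$ is the sum of $H(z_k)-\bar H_k$ and $\mathcal O(\log K)$ differences $H(z_l)-H(z_{l'})$ over dyadic intervals $[l,l']$.

Apply the Cauchy–Schwarz inequality to this sum. Then use (17) for each of the matrices, followed by the Frobenius bound in (9). This gives
$$\sum_k\omega_k^2\le\mathcal O(\log K)\,\frac{\theta^2\kappa}{\lambda^2}\Big(\sum_k|s_k|^2+\sum_{[l,l']\text{ dyadic}}|z_{l'}-z_l|^2\Big).$$
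The dyadic intervals of any one length are part of a fixed partition, so (11) applies to each length. Since $\theta^2\kappa^2/\lambda^2=K$, we obtain
$$\mathbb E\sum_k\omega_k^2=\mathcal O(K\log^2\kappa). \tag{19}$$

**Success.** By Markov's inequality, with probability at least $0.9$, both sums in (16) and (19) are at most $20$ times the stated bounds. If (15) also holds, then (18) gives
$$\frac{K^2m\gamma}{3M^2}\le\Big(\sum_k\|s_k\|_{Q_k}\Big)^2\le8\Big(K+\sum_k\omega_k^2\Big)\sum_k\beta_k^2=\mathcal O(K\lambda\kappa\log^2\kappa).$$
Thus $Km=\mathcal O(M^{398}\log^2\kappa)$. For large $M$, this contradicts $Km=M^{399}$. Together with Theorems 3 and 4, we find that the cycle succeeds with probability at least $0.7$.

**Cost.** By Theorem 1, all calls of `CUT` together evaluate at most $Km+16\kappa/M^2=\mathcal O(M^{399})$ points. Step (d) makes $2Kpq=\widetilde{\mathcal O}(M^{192})$ envelope calls in total, and Theorem 3 needs $2M^{199}$ more.

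A Gaussian vector has norm greater than $\kappa$ with probability at most $1/\kappa$. So, with probability at least $0.99$, all sampled points are polynomially bounded, and each envelope call costs $\widetilde{\mathcal O}(M^{200})$ gradients. Adding the costs from Subsection 2.1 and Theorems 3 and 4 gives $\mathcal N$. We end the cycle if this budget is exceeded. The success probability remains above $1/2$.

(ii) For $j=0,\dots,\ell-1$, run $\lceil\log_2(\ell/\delta)\rceil$ independent cycles with the bound $2^{-j}\Delta$, and keep the best point. The corresponding value of $\bar\rho$ does not increase with $j$. If all earlier rounds have succeeded, round $j$ fails with probability at most $\delta/\ell$. □

For the $p$-norm with $2<p<\infty$, restarting the optimal method for smooth convex functions (see [9, Section 4.1]) gives the exponent $p/(p+2)$. For large $p$, this can be improved as well.

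**Corollary 1** *If (A1) holds with the $p$-norm, $p>2$, in place of the maximum norm, Theorem 7 holds with $\kappa$ replaced by $\kappa^{p/(p-2)}$. The resulting exponent $\frac{399}{400}\cdot\frac p{p-2}$ is less than $\frac p{p+2}$ for $p>1598$.*

*Proof* As in (2), $\mu n\le\operatorname{tr}G\le Ln^{2/p}$. The condition number in the maximum norm is therefore at most $\kappa n^{2/p}\le\kappa^{p/(p-2)}$. □

## 4 A comparison with conventional methods

Following Carmon et al. [3], a method started at $0$ is called **zero-respecting** if its points are nonzero only in coordinates where some earlier gradient was nonzero. Examples are steepest descent with $\operatorname{sign}0=0$ and Nesterov's method. So is every nonlinear CG method with a diagonal preconditioner, including that of [17], whatever its CG parameters, line search, and restart rule.

**Theorem 8** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $\kappa$, some function satisfying (A1) and (A2), with $L/\mu\le\kappa$ and $\bar\rho\le\kappa^3$, has the following property. After $k\le c_0\kappa/\log^6\kappa$ gradients, every point $x$ of a zero-respecting method satisfies*
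$$f(x)-\widehat f\ge\tfrac12\big(f(0)-\widehat f\big).$$

*Proof* The notation in this proof is independent of Section 3. Let $n=2^\ell$ be large, and put
$$\tau=\frac1{4n},\qquad c=4(\ell+1),\qquad\Lambda=2(\ell+1)(\ell+4).$$
The letters $I,J$ denote dyadic intervals in $[n]=\{1,\dots,n\}$, and $J^+$ is the parent of $J$. For $v\in\mathbb R^I$, let $\bar v_J$ be the mean of $v$ over $J\subseteq I$, and define
$$E_I(v):=\bar v_I^2+\sum_{J\subsetneq I}(\bar v_J-\bar v_{J^+})^2,\qquad V_I(v):=\tfrac12E_I(v)+\ell\bar v_I.$$

For a family $w$ of vectors $w^I\in\mathbb R^I$, put $W_i^I=\sum_{J\supseteq I}w_i^J$ for $i\in I$, and $W_i=W_i^{\{i\}}$. Call $w$ *feasible* if
$$w^I\ge0,\qquad0\le w_i^I-w_{i+1}^I\le1/|I|\quad(i,i+1\in I),\qquad W_i\le1.$$
Let $f_0(u)$ be the minimum over feasible $w$ of the jointly convex function
$$Z(u,w):=\tfrac12|u-W|^2-cw_1^{[n]}+\sum_I\Big(V_I(w^I)+\frac{\Lambda|I|}2t_I^2\Big),$$
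where $t_I$ is the $2\ell$-norm of the vector with entries $\max(W_i^I-u_i-\tau,0)$, $i\in I$.

**Conditioning.** Telescoping gives $\|v\|_\infty^2\le(\ell+1)E_I(v)$. Hence, for arbitrary $u$ and $w$,
$$|u-W|^2+\sum_IE_I(w^I)\ge\|u\|_\infty^2/(\ell+2)^2.$$
The left side is twice a quadratic part of $Z$, and the rest of $Z$ is convex. So $f_0$ is strongly convex with $\mu=(\ell+2)^{-2}$.

Partial minimization of a jointly convex function preserves a uniform quadratic upper Taylor bound. Half the squared $2\ell$-norm has such a bound with constant $(2\ell-1)n^{1/\ell}\le4\ell$ in the maximum norm. So does $t_I^2/2$, since $t_I$ is a distance to an orthant. Therefore $f_0$ is differentiable and smooth with
$$L=n+4\ell(\ell+1)\Lambda n.$$
In particular, $L/\mu=\mathcal O(n\ell^6)$.

**One new coordinate at a time.** Suppose that $|u_i|\le\tau$ for $i>k$, and let $w$ minimize $Z(u,\cdot)$. We claim that $w_i^I=0$ for all $I$ and all $i\ge k+2$.

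The two halves $J',J''$ of an interval contribute $\frac12(\bar v_{J'}-\bar v_{J''})^2$ to $E_I$. On feasible vectors, the partial derivatives of this term are at least $-1/|I|$. Each index occurs in at most $\ell$ such terms, so
$$\partial V_I/\partial v_i\ge\ell/(2|I|)>\tau. \tag{20}$$

Let $I$ be a largest interval violating the claim. By (20), setting $w_i^I=0$ for $i\ge k+2$ strictly lowers $Z$. This change is feasible unless $k+1\in I$ and $w_{k+1}^I>1/|I|$. In that remaining case,
$$t_I>1/|I|-2\tau\ge1/(2|I|).$$

The support of $w^I$ is then an initial segment of $I$. By the choice of $I$, it contains all indices contributing to $t_I$. Partition it into at most $\ell$ proper dyadic subintervals $J$ of $I$. Lower $w^I$ on its support by a small constant, and raise each of these $w^J$ by the same constant.

This change is feasible, preserves $W$, and increases none of the $t_J$. The term $\Lambda|I|t_I^2/2$ decreases at a rate of at least $\Lambda|I|t_I>\Lambda/2$. The other terms increase at a total rate of at most $\ell(\ell+1)+c=\Lambda/2$. This contradicts optimality and proves the claim.

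For such $u$, we conclude that
$$\partial_if_0(u)=u_i\quad(i\ge k+2),\qquad f_0(u)\ge-cw_1^{[n]}\ge-c(k+1)/n. \tag{21}$$
On the other hand, $f_0\ge-c$ and $f_0(0)\le0$. Taking $u=w^{[n]}=(1,\dots,1)$ and all other $w^I=0$ shows that $\min f_0\le-3c/4$.

**Smoothing.** Let $f$ be the convolution of $f_0$ with a smooth even product kernel supported in $[-\tau,\tau]^n$. Then (A1) holds with the same constants, and (A2) holds with $\rho=\mathcal O(L\sqrt n/\tau)$. Moreover, $0\le f-f_0\le L\tau^2/2=o(1)$.

By (21), if $x$ is supported on the first $k$ coordinates, then $g(x)$ is supported on the first $k+1$. After $k\le n/4-1$ gradients, a zero-respecting method therefore has $f(x)\ge-c/4$. Since $\widehat f\le-3c/4+o(1)$ and $f(0)\le o(1)$, the asserted inequality follows.

Finally, take $n$ maximal with $L/\mu\le\kappa$. Then $n=\Omega(\kappa/\log^6\kappa)$, and $\bar\rho\le\kappa^3$ for $\Delta=f(0)-\widehat f$. □

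## 5 Conclusion

Under (A1) and (A2), with known constants and $\bar\rho\le\exp(\kappa^{0.49})$, the randomized method `RSC` halves a given error bound with $\widetilde{\mathcal O}(\kappa^{399/400})$ evaluations. On the same class, zero-respecting methods need nearly $\kappa$ gradients. Thus steepest descent in the maximum norm can be improved by a power of the condition number, but not by changing the CG formula, the line search, or the restart rule.

This is a result about evaluation complexity. The exponent has not been optimized, and the method is not practical with the present constants and precision requirements. We have not determined the best possible randomized exponent, nor whether (A2) can be dropped.
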